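# WHEN MODAL LOGIC MEASURES THE EXPRESSIVE POWER OF L-DIV GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An l-div AC-GNN sorts the neighbors of a node by the lengths of the walks that lead from them to the node. The paper introducing these networks states that they capture a first-order classifier exactly when it is expressible in l-div graded modal logic. We show that on finite graphs this is false for every $l\ge2$, already with two layers, and that no finer structural division of the neighbors repairs it. We then prove corrected characterizations on all finite graphs. For arbitrary networks, an equality-free first-order classifier is captured with $L$ layers exactly when it has an ungraded modal definition of depth $L$. For classifiers with equality, we determine all sequences of sum, mean, max and capped-sum layers whose first-order classifiers stay inside graded modal logic. For each such sequence we give the exact logic, even relative to monadic second-order logic. The positive results hold for every division by finitely many homomorphism patterns.

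## 1 INTRODUCTION

Aggregate-combine graph neural networks (AC-GNNs) distinguish no more nodes than color refinement does (Morris et al., 2019; Xu et al., 2019). Logic gives a finer measure of their power. Barceló et al. (2020), using a theorem of Otto (2019), proved that the first-order (FO) classifiers they capture are those of graded modal logic. Ahvonen et al. (2024) extended this to monadic second-order logic (MSO). Schönherr & Lutz (2025) showed that mean aggregation gives ungraded modal logic relative to MSO. These proofs unravel graphs into trees. Kuusisto & Lutz (2026) survey the area.

One way to go beyond color refinement is to give the network information about small patterns (Barceló et al., 2021). The l-div AC-GNNs of *Enhancement of GNN's Expressive Power via Reconsidering Modal Logic*, cited below as [S], do this with walks. Theorem 5.1 of [S] asserts that an FO classifier is captured by such a network if and only if it is expressible in l-div graded modal logic. We call this the *l-div characterization*. Unraveling cannot prove it, since it destroys the triangles that the network observes.

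Two recent lines of work come closest. When aggregation ignores multiplicities above a fixed bound, exact modal characterizations are known (Cuenca Grau et al., 2026), also for aggregation over patterns (Luo & Virtema, 2026). They cover neither sum nor mean. When global readout is available, networks capture FO classifiers outside two-variable counting logic (Hauke & Wałęga, 2026; Funk & Kojelis, 2026). We borrow from these two papers the idea that extremal counts can certify a first-order property. Our networks have no readout.

This paper contributes the following.

(1) The l-div characterization fails on finite graphs for every $l\ge2$. One FO classifier, captured by two sum layers, escapes graded modal logic over *every* structural division (Theorems 3.1 and 5.1).

(2) For divisions of undirected graphs by connected patterns, the characterization holds exactly when the division is trivial (Theorem 5.2).

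(3) For equality-free classifiers it holds for arbitrary networks. Grades are then unnecessary, and modal depth matches the number of layers (Theorem 5.3).

(4) It holds for MSO classifiers when all layers but the last are normalized, with grades only at the outermost level (Theorem 6.1). This leads to a complete classification of aggregator sequences (Theorem 6.2).

By (1), a true characterization must restrict either the classifier or the network. Where the characterization fails, we do not offer another exact logic.

## 2 CLASSIFICATIONS OF A NODE'S NEIGHBORS

Graphs are finite and loopless. Each node has one color from a fixed finite set, which includes red, blue and gray. Unless stated otherwise, every result holds both for directed graphs and for undirected graphs, viewed as symmetric directed graphs.

The *neighbors* of $v$ are $N(v)=\{u:(u,v)\in E\}$. The *distance* of $x$ from $v$ is the least length of a walk from $x$ to $v$. A *classifier* is an isomorphism-invariant Boolean function $\varphi(G,v)$.

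**Definition 2.1** (Division). A *division* $D$ gives each edge $(u,v)$ of each graph a *class* $D(u,v)$. It is *structural* if this class depends only on the isomorphism type of $(G,u,v)$ with colors erased.

A *pattern* is an uncolored graph $P$ with two distinct marked nodes $s,t$. An edge $(u,v)$ *passes* $P$ if some homomorphism $P\to G$ sends $s$ to $u$ and $t$ to $v$. A *pattern division* records which patterns of a fixed finite list an edge passes.

The *l-division* is the pattern division given by the paths of lengths $2,\dots,l$. Its classes are the vectors $(i_2,\dots,i_l)$, where $i_r=1$ means that there is a walk of length $r$ from $u$ to $v$. The definition in [S] says "path", but its Theorem 2.1 computes the classes from powers of the adjacency matrix, so we use walks. The simple-path reading is treated in Theorem 5.1 and Proposition 2.

**Definition 2.2** (Blow-up). For $w:V(G)\to\mathbb Z_{\ge1}$, the graph $G[w]$ has *clones* $(x,1),\dots,(x,w(x))$ of each node $x$, colored like $x$. There is an edge from $(x,i)$ to $(y,j)$ exactly when $(x,y)\in E(G)$. We identify $x$ with $(x,1)$, and write $G[m]$ when $w$ is the constant $m$.

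**Definition 2.3** (Projection). A color-preserving homomorphism $\pi:H\to G$ is a *projection* if every node and every edge of $H$ lies in a subgraph that $\pi$ maps isomorphically onto $G$. We say that $x$ lies *over* $\pi x$.

The natural map $G[w]\to G$ is a projection, and projections compose.

**Lemma 2.1.** *Projections preserve the classes of every pattern division.*

All proofs are in Appendix A.

## 3 GRADED MODAL LOGIC OVER A DIVISION

### 3.1 BACKGROUND

The logic $\mathrm{GML}(D)$ is built from colors using Boolean connectives and operators $\Diamond_\sigma^{\ge k}$. The formula $\Diamond_\sigma^{\ge k}\psi$ holds at $v$ if at least $k$ neighbors $u$ with $D(u,v)=\sigma$ satisfy $\psi$. The number $k$ is its *grade*. The fragment with all grades equal to 1 and modal depth at most $r$ is $\mathrm{ML}_r(D)$. For the l-division, $\mathrm{GML}(D)$ is l-div graded modal logic.

**Proposition 1** (Barceló et al., 2020). *On finite undirected graphs, an FO classifier is captured by an AC-GNN if and only if it is expressible in graded modal logic.*

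For a pattern division, let $\mathrm{tp}_0(v)$ be the color of $v$, and put

$$e_r(u,v)=\big(D(u,v),\mathrm{tp}_{r-1}(u)\big),\qquad \mathrm{tp}_r(v)=\big(\mathrm{tp}_{r-1}(v),\{e_r(u,v):u\in N(v)\}\big).$$

We call these the *$r$-profile* of the edge and the *$r$-type* of the node. We consider only types that occur in some graph. By induction, there are finitely many $r$-types and each is defined by a formula of $\mathrm{ML}_r(D)$.

The *census* $\mathrm{cen}_r(v)$ is the multiset of $r$-profiles of the edges into $v$. Together with the color of $v$, it determines $\mathrm{tp}_r(v)$ and all lower censuses.

**Definition 3.1.** A classifier is *$q$-stable* if $\varphi(G[w],v)=\varphi(G[w'],v)$ whenever $\min(w,q)=\min(w',q)$ pointwise. In particular, a 1-stable classifier is unchanged by every blow-up.

**Lemma 3.1.** *Projections preserve $r$-types. Every equality-free FO classifier is 1-stable. Every MSO classifier is $q$-stable for some $q$.*

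Two questions now arise.

1. Does Proposition 1 survive a nontrivial division?
2. If not, for which classifiers and networks does it survive?

### 3.2 A FIRST-ORDER CLASSIFIER OUTSIDE THE LOGIC

For $l\ge2$, let $\beta_l$ accept $v$ when the following hold.

- **(B1)** Every edge into $v$ has l-div class $(1,\dots,1)$.
- **(B2)** Each blue neighbor of $v$ has at most one red neighbor, and each other neighbor of $v$ has none.
- **(B3)** The node $v$ has equally many red and blue neighbors.

Condition (B3) alone is not first-order. The first two conditions supply a matching that makes it so.

**Theorem 3.1.** *The classifier $\beta_l$ is FO-definable. It is not expressible in $\mathrm{GML}(D)$ for any structural division $D$, even on undirected graphs.*

## 4 PRESCRIBING THE COUNTS SEEN BY COLOR REFINEMENT

This section provides our substitute for unraveling. We keep whole copies of a graph, so that edge classes survive, and arrange them so that neighbor counts can be chosen freely. Fix a pattern division and a depth $L\ge1$.

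**Definition 4.1** (Shares). A *share system* $\mu$ gives each $r$-type $p$, for $1\le r\le L$, a probability distribution $\mu_p$ on its set of $r$-profiles, with positive rational values. If that set is empty, $\mu_p=0$. For $r\ge2$, truncating profiles to depth $r-1$ must carry $\mu_p$ to $\mu_{p^-}$, where $p^-$ is the $(r-1)$-type contained in $p$.

**Lemma 4.1.** *For every $(G,v)$ there is a share system with $\mathrm{cen}_r(v)=|N(v)|\,\mu_{\mathrm{tp}_r(v)}$ for $1\le r\le L$.*

**Definition 4.2** (Tree of copies). Given $(G,v)$ and $m\ge2$, start with one copy of $G$, whose nodes have level 0. For $i=0,\dots,L-1$, attach $m-1$ new copies of $G$ at each node $x$ of level $i$, identifying $x$ with the corresponding node of each copy. The other nodes of these copies have level $i+1$. The result is the *free* tree of copies. The *frozen* tree is built in the same way, except that nothing is attached at the root $v$. A node is *complete* if copies were attached at it.

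Either tree $T$ has a projection $\pi:T\to G$. A complete node $x$ has exactly $m$ neighbors over each $u\in N(\pi x)$. Levels differ by at most one along an edge, so every node at distance less than $L$ from $v$ is complete or is the frozen root.

Call weights $w$ on $T$ *$q$-large* if $w=1$ on level 0 and $w\ge q$ elsewhere.

**Lemma 4.2.** *Let $q\ge1$, let $\tau:E(G)\to\{q+1,\dots,B\}$ with $B>q$, and let $m\ge2B$. Either tree has $q$-large weights $w$ such that, in $T[w]$, every clone of a complete node $x$ has exactly $m\,\tau(u,\pi x)$ neighbors over each $u\in N(\pi x)$.*

The function $\tau$ need not be symmetric, even when $G$ is undirected.

**Corollary 4.1.** *Fix $\mu$, $q$ and two pointed graphs. There is a positive integer $K$ such that, for all large $m$, their free and frozen trees have $q$-large weights under which every clone $x$ of a complete node satisfies $\mathrm{cen}_L(x)=mK\,\mu_{\mathrm{tp}_L(x)}$.*

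## 5 NETWORKS WITH NEIGHBOR DIVISION

An *$L$-layer $D$-network* starts from the one-hot color vectors $h^0(v)$ and computes

$$h^r(v)=F_r\Big(h^{r-1}(v),\ \{\!\{(D(u,v),h^{r-1}(u)):u\in N(v)\}\!\}\Big),\qquad 1\le r\le L.$$

It then accepts or rejects $v$ according to $h^L(v)$. The functions involved are arbitrary, so this includes equations (13)–(14) of [S]. The network *captures* $\varphi$ if it agrees with $\varphi$ on all pointed graphs.

**Theorem 5.1.** *Let $D$ be a structural division whose class $D(u,v)$ determines whether there is a walk of length two from $u$ to $v$. Then $\beta_2$ is captured by a two-layer $D$-network with sum aggregation, integer weights, truncated ReLU and a linear threshold output. Consequently the l-div characterization fails for every $l\ge2$, under both the walk reading and the simple-path reading.*

The direction from formulas to networks in [S] is unaffected. The converse argument there (Theorem D.6) uses saturated extensions, and so needs invariance on infinite graphs. A network guarantees invariance only on finite graphs. The difference matters for $\beta_2$, because an injection between finite sets of equal size is onto.

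**Theorem 5.2.** *Let $D$ be a pattern division of undirected graphs whose patterns are connected and contain the edge $st$. The following are equivalent.*

1. *For every finite color set, every FO classifier captured by a $D$-network is expressible in $\mathrm{GML}(D)$.*
2. *All patterns are bipartite, so that $D$ has a single class.*

This answers the first question. For the second, we begin with unrestricted networks.

**Theorem 5.3.** *Let $D$ be a pattern division. A 1-stable classifier, and in particular an equality-free FO classifier, is captured by an $L$-layer $D$-network if and only if it is expressible in $\mathrm{ML}_L(D)$.*

It follows that every captured MSO classifier becomes modal once all multiplicities are large.

**Corollary 5.1.** *Let $D$ be a pattern division, and let $\varphi$ be $q$-stable and captured by an $L$-layer $D$-network. Then $(G,v)\mapsto\varphi(G[q],v)$ is expressible in $\mathrm{ML}_L(D)$.*

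## 6 LOGICAL POWER OF THE AGGREGATORS

A layer $F$ is *normalized* if $F(h,cM)=F(h,M)$ for every multiset $M$ and positive integer $c$. Layers using mean, max or softmax attention over the neighbors are normalized.

**Theorem 6.1.** *Let $D$ be a pattern division, and let $\varphi$ be an MSO classifier or, more generally, a $q$-stable classifier. The following are equivalent.*

1. *An $L$-layer $D$-network whose first $L-1$ layers are normalized captures $\varphi$.*
2. *The classifier $\varphi$ is a Boolean combination of colors and formulas $\Diamond_\sigma^{\ge k}\psi$ with $\psi\in\mathrm{ML}_{L-1}(D)$.*

*If the last layer is normalized as well, then $\varphi$ is expressible in $\mathrm{ML}_L(D)$.*

To see that this is sharp, consider four aggregators: sum, mean, max and cap. Here *cap* truncates multiplicities at a constant, chosen with the network, and then sums. All four return 0 on the empty multiset. We call sum and cap *counting*, and we call sum and mean *comparing*.

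Let $A=(A_1,\dots,A_L)$ be a sequence of these aggregators. In layer $r$, an *$A$-network* applies $A_r$ to each class of neighbors separately. It then applies an arbitrary function to the results and the node's own feature. (For mean, requiring continuity would change the logic; see Schönherr & Lutz, 2025.)

Let $\mathcal F_0$ consist of the Boolean combinations of colors. Let $\mathcal F_r$ consist of the Boolean combinations of formulas $\psi$ and $\Diamond_\sigma^{\ge k}\psi$ with $\psi\in\mathcal F_{r-1}$, where $k=1$ unless $A_r$ is counting. Write $\mathrm{GML}_A=\mathcal F_L$.

**Theorem 6.2.** *Fix the l-division with $l\ge2$, and a sequence $A$.*

1. *Suppose that none of $A_1,\dots,A_{L-1}$ is counting, or that none of $A_1,\dots,A_L$ is comparing. Then an MSO classifier is captured by an $A$-network if and only if it is expressible in $\mathrm{GML}_A$.*
2. *In every other case an $A$-network captures the FO classifier $\beta_l$, which is not expressible in graded modal logic over any structural division.*

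*Part 1 holds for every pattern division.*

The case without comparing aggregators follows the known argument for bounded networks, and is included to complete the classification. For networks that sum in every layer, as in equation (15) of [S], all captured FO classifiers are graded modal exactly when $L=1$.

Finally, the use of walks in Theorem 6.1 is necessary.

**Proposition 2.** *Under the simple-path reading with $l\ge3$, a two-layer mean network captures an FO classifier outside l-div graded modal logic.*

## REFERENCES

[S] *Enhancement of GNN's Expressive Power via Reconsidering Modal Logic.* Manuscript.

V. Ahvonen, D. Heiman, A. Kuusisto, C. Lutz. Logical characterizations of recurrent graph neural networks with reals and floats. NeurIPS, 2024.

P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. ICLR, 2020.

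P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. NeurIPS, 2021.

B. Cuenca Grau, E. Feng, P. Wałęga. The correspondence between bounded graph neural networks and fragments of first-order logic. AAAI, 2026.

M. Funk, D. Kojelis. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.

S. Hauke, P. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic C². AAAI, 2026; arXiv:2508.06091.

A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

L. Libkin. *Elements of Finite Model Theory.* Springer, 2004.

H. Luo, J. Virtema. Unifying approach to uniform expressivity of graph neural networks. KR, 2026.

C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.

M. Otto. Graded modal logic and counting bisimulation. arXiv:1910.00039, 2019.

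M. Schönherr, C. Lutz. Logical characterizations of GNNs with mean aggregation. arXiv:2507.18145, 2025.

K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

## A PROOFS

### A.1 PROOFS ON NEIGHBOR CLASSIFICATION

**Proof of Lemma 2.1.** Let $\pi:H\to G$ be a projection. If $(x,y)$ passes $P$, composing with $\pi$ shows that $(\pi x,\pi y)$ passes $P$. Conversely, some embedding $G\to H$ sends $(\pi x,\pi y)$ to $(x,y)$, and we compose with that embedding. ∎

### A.2 PROOFS ON GRADED MODAL LOGIC

**Proof of Lemma 3.1.** A projection maps $N(x)$ onto $N(\pi x)$ and preserves colors and classes. It therefore preserves $r$-types, by induction on $r$.

The map $G[w]\to G$ is onto, and it preserves and reflects all atomic formulas other than equality. Induction on formulas shows that equality-free FO classifiers are 1-stable.

For each quantifier rank there is a $q\ge2$ such that all pure sets with at least $q-1$ elements satisfy the same MSO sentences of that rank (Libkin, 2004, Chapter 7). It suffices to change one weight $w(x)\ge q$ to another value at least $q$. The clones $(x,i)$ with $i\ge2$ are pairwise nonadjacent, have the same color, and have the same edges to and from all other nodes. In the MSO game, Duplicator uses the pure-set strategy on these clones and copies moves on all other nodes, splitting set moves accordingly. This strategy wins. ∎

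**Lemma A.1.** *Let the roots of $(G,v)$ and $(G',v')$ have the same color. Consider the nodes $x$ of both graphs at distance less than $d$ from the root. Suppose that the number of neighbors of $x$ of each class and color, truncated at $k$, depends only on the color of $x$. Then the roots agree on all formulas of depth at most $d$ with grades at most $k$.*

*Proof.* By induction on $r\le d$, the truth of such a formula of depth at most $r$, at distance at most $d-r$ from either root, depends only on color. For the modal step, note that a sum truncated at $k$ is determined by its summands truncated at $k$. ∎

**Proof of Theorem 3.1.** Assume (B1) and (B2). For each red $u\in N(v)$, let
$$Y_u=\{y\in N(v):(u,y)\in E\}.$$
By (B1) these sets are nonempty. By (B2) they consist of blue nodes and are pairwise disjoint. Hence

$$\#\{\text{red neighbors of }v\}\le\#\{\text{blue neighbors of }v\}.\tag{1}$$

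Equality holds exactly when every $Y_u$ is a singleton and these sets cover the blue neighbors. This condition is first-order, as are (B1) and (B2).

For inexpressibility, suppose a formula has grades at most $k$, and take $n\ge2k+3$. Build an undirected graph with gray *hubs* $1,\dots,n$ and an *inner node* $(S,a)$ for every 3-element set $S$ of hubs and every $a\in S$. Join $(S,a)$ to the two hubs in $S\setminus\{a\}$ and to the other two inner nodes $(S,b)$. Color $(S,a)$ red if $a$ is the middle element of $S$, and blue otherwise.

Permutations of the hubs induce automorphisms of the uncolored graph. They act transitively on each of three sets of ordered edges: hub to inner, inner to hub, and inner to inner. Every structural division is therefore constant on each set.

The neighbor counts are as follows.

- A red node has two gray and two blue neighbors.
- A blue node has two gray neighbors, one red and one blue.
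- From each $S\ni i$, hub $i$ receives two blue neighbors if $i$ is the middle element, and one red and one blue otherwise.

The last alternative occurs $\binom{i-1}2+\binom{n-i}2\ge k$ times. So Lemma A.1 applies at every depth, and the formula agrees at hubs 1 and 2.

Every edge lies in a triangle, so its ends are joined by walks of every positive length. Thus both hubs satisfy (B1), and by the list above they satisfy (B2). Hub 1 is never a middle element, so it satisfies (B3). Hub 2 is the middle element of $\{1,2,3\}$, so it does not. ∎

### A.3 PROOFS ON PRESCRIBED COUNTS

**Proof of Lemma 4.1.** Proceed by induction on $r$, considering only types with a nonempty set of profiles. For $r=1$, use uniform distributions. For $r\ge2$, truncation maps the profiles of $p$ onto those of $p^-$. Divide each mass of $\mu_{p^-}$ equally among its preimages.

If $N(v)\ne\emptyset$, make one exception at every depth: give $\mathrm{tp}_r(v)$ the distribution $\mathrm{cen}_r(v)/|N(v)|$. This has the required support. For $r\ge2$ it truncates to the distribution already chosen for $\mathrm{tp}_{r-1}(v)$. ∎

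**Proof of Lemma 4.2.** Give level 0 weight 1. We assign weights in $[q,2B]$ to the other levels in increasing order.

Suppose levels up to $i$ have weights. Let $x$ be complete of level $i$, and let $u\in N(\pi x)$. One neighbor of $x$ over $u$ lies in the copy in which $x$ was created. It has level at most $i$, and so already has a weight $\omega\in[1,2B]$. The other $m-1$ such neighbors have level $i+1$. Since $m\ge2B$,

$$(m-1)q\ \le\ m(q+1)-2B\ \le\ m\,\tau(u,\pi x)-\omega\ \le\ mB\ \le\ 2B(m-1).$$

We can therefore give these $m-1$ nodes integer weights in $[q,2B]$ with total $m\,\tau(u,\pi x)-\omega$.

A node of level $i+1$ was created in a single copy, attached at a single $x$, and it lies over a single $u$. Hence no node is assigned twice. Give weight $q$ to the nodes of level $i+1$ still unassigned.

In $T[w]$, the number of neighbors over $u$ of a clone of $x$ is the total weight of the neighbors of $x$ over $u$. This total is $m\,\tau(u,\pi x)$. ∎

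**Proof of Corollary 4.1.** For an edge $(u,y)$ of either graph, with $e=e_L(u,y)$, put

$$\tau(u,y)=K\,\frac{\mu_{\mathrm{tp}_L(y)}(e)}{\mathrm{cen}_L(y)(e)}.$$

Choose $K$ so that these finitely many positive rationals are integers greater than $q$, and apply Lemma 4.2. The projection from $T[w]$ to the original graph preserves types and profiles. So a clone of a complete node over $y$ has $mK\mu_{\mathrm{tp}_L(y)}(e)$ incoming edges of profile $e$. ∎

### A.4 PROOFS ON NETWORKS WITH NEIGHBOR DIVISION

**Proof of Theorem 5.1.** Let $\rho(z)=\min(\max(z,0),1)$. The first layer keeps the colors, adds a constant coordinate 1, and computes

$$\mathrm{bad}(y)=\rho\Big(\sum_{u\in N(y)}\mathrm{red}(u)-\mathrm{blue}(y)\Big).$$

Condition (B2) says that no neighbor of $v$ is bad. Let $N_0(v)$ be the set of neighbors with no walk of length two to $v$. It is a union of classes, so its size is a sum of constant coordinates. The second layer computes

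$$z_1=\rho\Big(|N_0(v)|+\sum_{y\in N(v)}\mathrm{bad}(y)\Big),\qquad z_2=\rho\Big(\sum_{y\in N(v)}\big(\mathrm{blue}(y)-\mathrm{red}(y)\big)\Big).$$

We have $z_1=0$ exactly when (B1), for $l=2$, and (B2) hold. In that case (1) shows that $z_2=0$ exactly when (B3) holds. Accept if $z_1+z_2<1/2$.

Both readings of the l-division are structural. They agree on length two, because graphs are loopless. Theorem 3.1 now gives the last assertion. ∎

**Lemma A.2.** *For every pattern division and every sequence $A$, each formula of $\mathrm{GML}_A$ is captured by an $A$-network.*

*Proof.* As in Barceló et al. (2020), after layer $r$ store the truth values of the required formulas of $\mathcal F_r$ as 0/1 coordinates. Each of the four aggregators is positive in such a coordinate exactly when some input has a 1 there. This evaluates $\Diamond_\sigma^{\ge1}$. Sum, or cap with a large enough constant, is at least $k$ exactly when at least $k$ inputs have a 1. This evaluates $\Diamond_\sigma^{\ge k}$. The combination function evaluates the Boolean connectives. ∎

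**Proof of Theorem 5.2.** Every edge passes every bipartite pattern in which $s$ and $t$ are adjacent. So statement 2 implies statement 1 by Proposition 1.

Now let $P$ be a non-bipartite pattern of $D$. Replace it by a smallest subgraph to which it maps while fixing $s$ and $t$. This does not change which edges pass. The new $P$ is connected and non-bipartite, and each of its endomorphisms fixing $s,t$ is an automorphism.

The graph $P$ contains a simple path $p_0,p_1,\dots,p_j,x$ with $\{p_0,p_1\}=\{s,t\}$ and with $x$ adjacent to some $p_i$, $i<j$. Indeed, take a depth-first search tree from $s$ that starts with $st$. Some non-tree edge joins a node $x$ to an ancestor other than its parent. Take the tree path from $s$ to $x$, and prepend $t$ if it is not already on the path.

*The classifier.* A color now consists of a *label* in $V(P)$ and a mark, *active* or *inactive*. Let $\theta$ say that $v$ has label $x$ and that each node $y$ within distance $R=2|V(P)|$ satisfies the following.

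- **(C1)** The labels of its neighbors are adjacent in $P$ to its own label.
- **(C2)** If $y$ is active with label $p_a$, $a<j$, it has exactly one neighbor labeled $p_{a+1}$, and that neighbor is active.
- **(C3)** If $y$ is active with label $p_a$, $a>0$, it has exactly one active neighbor labeled $p_{a-1}$.
- **(C4)** If $y$ is active with label $p_i$, it has exactly one neighbor labeled $x$.
- **(C5)** If $y$ is active with label $t$, every edge into $y$ from an active node labeled $s$ passes $P$.

This is a formula of $\mathrm{GML}(D)$. Let $\varphi$ say that $\theta$ holds and that $v$ has equally many active neighbors labeled $p_i$ and $p_j$. By Lemma A.2 and one comparison of sums, a sum network captures $\varphi$.

*It is first-order.* Assume $\theta$. Call a path $z_0,\dots,z_j$ of active nodes labeled $p_0,\dots,p_j$ a *strand*. By (C2) and (C3), each active neighbor of $v$ labeled $p_i$ or $p_j$ lies on exactly one strand.

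Suppose a strand has $z_i\in N(v)$. By (C5), some homomorphism $f$ from $P$ sends $p_0,p_1$ to $z_0,z_1$. Its image lies within distance $R$ of $v$. By (C1), following $f$ by the labeling gives an endomorphism of $P$ fixing $s,t$, hence an automorphism. Composing $f$ with the inverse of this automorphism, we may assume that $f(p)$ has label $p$ for every $p$. Then (C2) gives $f(p_a)=z_a$ for all $a$, and (C4) gives $f(x)=v$. Therefore $z_j\in N(v)$.

Thus the strands with $z_i\in N(v)$ form a subset of those with $z_j\in N(v)$. The two counts are equal exactly when these sets coincide, which is a first-order condition.

*It is not graded modal.* Fix $k\ge1$ and $d>R$. Use three kinds of labeled copies of $P$. In a *full* copy all nodes except $x$ are active. In a *spare* copy only $p_j$ is active. In an *empty* copy no node is active.

Start from an inactive root labeled $x$. For $d$ generations, attach fresh copies at each node of the current generation, identifying it with a node of the same color, until it lies in the copies listed here.

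| Node | Copies containing it |
|---|---|
| label $x$ | $k$ full and $k$ empty, besides a spare copy if it was created in one |
| active, label $p_j$ | one full and one spare |
| other active | one full |
| inactive, label $p_j$ | one empty |
| other inactive | one spare and one empty |

Build a second graph in the same way, but give its root one spare copy as well.

Both roots satisfy $\theta$. The two counts are $k,k$ at the first root and $k,k+1$ at the second, so $\varphi$ separates them.

With marks ignored, the labeling is a projection onto $P$. By Lemma 2.1, labels determine edge classes. At distance less than $d$ from the root, a node labeled $x$ has at least $k$ neighbors of each color whose label is adjacent to $x$. The neighbor counts of every other such node are fixed by its color. By Lemma A.1, no formula of depth at most $d$ with grades at most $k$ defines $\varphi$. ∎

The positive results use two lemmas about evaluating a fixed $L$-layer network over a pattern division.

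**Lemma A.3.** *Let $\pi:H\to G$ be a projection with $\pi z=v$. Suppose each $x$ at distance less than $L$ from $z$ has the same number $c_x\ge1$ of neighbors over every $u\in N(\pi x)$.*

*(a) If all $c_x$ equal $m$, then $h^L_H(z)=h^L_{G[m]}(v)$.*

*(b) If the first $L-1$ layers are normalized and $c_z=1$, then $h^L_H(z)=h^L_G(v)$.*

*Proof.* We use induction on $r$, for nodes $x$ at distance at most $L-r$ from $z$.

In (a), $h^r_H(x)$ equals the feature of any clone of $\pi x$ in $G[m]$. Indeed, by the induction hypothesis and Lemma 2.1, layer $r$ receives the same arguments at both nodes.

In (b), $h^r_H(x)=h^r_G(\pi x)$. Here the previous features agree, and the multiset at $x$ is $c_x$ times the multiset at $\pi x$. For $r<L$ the factor has no effect. For $r=L$ we have $x=z$, and the factor is 1. ∎

**Lemma A.4.** *Fix a share system $\mu$. Consider the pointed graphs $(H,z)$ in which every $x$ at distance less than $L$ from $z$ satisfies $\mathrm{cen}_L(x)=c_x\mu_{\mathrm{tp}_L(x)}$ for some positive integer $c_x$.*

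*(a) Among those with all $c_x$ equal to a given $c$, the feature $h^L(z)$ depends only on $\mathrm{tp}_L(z)$.*

*(b) If the first $L-1$ layers are normalized, then among all of them $h^L(z)$ depends only on the color of $z$ and on $\mathrm{cen}_L(z)$.*

*Proof.* Truncation gives $\mathrm{cen}_r(x)=c_x\mu_{\mathrm{tp}_r(x)}$ for $1\le r\le L$. We construct functions $g_r$, independent of $(H,z)$, such that $h^r(x)=g_r(\mathrm{tp}_r(x))$ at distance at most $L-r$ from $z$. The function $g_0$ encodes the color.

Given $g_{r-1}$, the first argument of layer $r$ at $x$ is determined by $\mathrm{tp}_r(x)$. The second is $c_x$ times the image of $\mu_{\mathrm{tp}_r(x)}$ under $(\sigma,p)\mapsto(\sigma,g_{r-1}(p))$. In (a) the factor is fixed, which defines $g_r$ for all $r\le L$.

In (b), the multisets arising from a single type are proportional, so any two have a common integer multiple. A normalized layer gives them the same output. This defines $g_r$ for $r\le L-1$. Finally, through $g_{L-1}$, the color and census of $z$ determine both arguments of the last layer. ∎

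**Proof of Theorem 5.3.** Lemma A.2 gives the direction from formulas to networks.

Conversely, let $\varphi$ be 1-stable and captured with $L$ layers. Let $(G,v)$ and $(G',v')$ have the same $L$-type. Choose any share system. Apply Corollary 4.1 with $q=1$ and a common $m$, obtaining free trees $T,T'$ and weights $w,w'$. Then

$$\varphi(G,v)=\varphi(G[m],v)=\varphi(T,v)=\varphi(T[w],v).$$

The outer equalities use 1-stability, and the middle one is Lemma A.3(a). The same chain holds for $G'$. Lemma A.4(a), with $c=mK$, gives $\varphi(T[w],v)=\varphi(T'[w'],v')$.

So $\varphi$ depends only on the $L$-type. It is therefore a finite disjunction of formulas of $\mathrm{ML}_L(D)$. ∎

**Proof of Corollary 5.1.** Since $G[w][q]\cong G[qw]$ and $\min(qw,q)=q$, the new classifier is 1-stable. It is captured by the network with layers $(h,M)\mapsto F_r(h,qM)$. Apply Theorem 5.3. ∎

### A.5 PROOFS ON THE AGGREGATORS

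**Proof of Theorem 6.1.** Statement 2 implies statement 1 by Lemma A.2 with $A=(\max,\dots,\max,\mathrm{sum})$. Assume statement 1. By Lemma 3.1 we may take $\varphi$ to be $q$-stable.

*Step 1: $\varphi(G,v)$ depends only on the color of $v$ and on $\mathrm{cen}_L(v)$.*

Let $(G,v)$ and $(G',v')$ agree on these data. Take the share system of Lemma 4.1 for $(G,v)$. It satisfies the same identities for $(G',v')$. Let $T,T'$ be the frozen trees for a large common $m$.

Choose two $q$-large weightings of $T$. Let $w_0$ come from Lemma 4.2 with the constant function $\tau=q+1$, and let $w_1$ come from Corollary 4.1. Under either weighting the root has exactly one neighbor over each $u\in N(v)$, so its census is unchanged. Now

$$\varphi(G,v)=\varphi(T[w_0],v)=\varphi(T[w_1],v).$$

The first equality is Lemma A.3(b). The second holds because $\min(w_0,q)=\min(w_1,q)$. In the same way, $\varphi(G',v')=\varphi(T'[w_1'],v')$.

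Both $T[w_1]$ and $T'[w_1']$ satisfy the hypothesis of Lemma A.4. At the roots this follows from the choice of $\mu$, and elsewhere from Corollary 4.1. Part (b) of that lemma completes the step.

*Step 2: only a truncation of the census matters.*

Regard censuses as vectors of nonnegative integers indexed by the finitely many $L$-profiles. For each root color and each support, consider the vectors that occur in some graph. By Dickson's lemma, each of these sets has finitely many coordinatewise minimal elements. Let $b$ bound all entries of all these minimal elements, and put $k=b+q$.

Let $n,n'$ be censuses that occur with the same root color and satisfy $\min(n,k)=\min(n',k)$. They have the same support. Choose a minimal vector $n^0\le n$ for this color and support, realized by $(G_0,v)$. Then $n^0\le\min(n,k)\le n'$.

For each profile $e$ in the support, choose one neighbor $u_e$ of $v$ whose edge has profile $e$. Define

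$$w(u_e)=n_e-n^0_e+1,\qquad w'(u_e)=n'_e-n^0_e+1,$$

and let all other weights be 1. Blow-ups preserve profiles, so $v$ has census $n$ in $G_0[w]$ and census $n'$ in $G_0[w']$.

If $n_e\ne n'_e$, both numbers are at least $k$, so both weights of $u_e$ exceed $q$. Stability gives $\varphi(G_0[w],v)=\varphi(G_0[w'],v)$.

By Step 1, $\varphi$ depends only on the root color and the census truncated at $k$. These data take finitely many values, and each value is defined by a formula of the form in statement 2.

If all layers are normalized, then $F_r(h,qM)=F_r(h,M)$ for every $r$, so $\varphi(G[q],v)=\varphi(G,v)$. Corollary 5.1 gives the final assertion. ∎

**Proof of Theorem 6.2.** *Part 1.* Lemma A.2 gives one direction. For the other, suppose first that none of $A_1,\dots,A_{L-1}$ is counting. These layers are then normalized. Apply Theorem 6.1, using its final assertion when $A_L$ is mean or max.

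Suppose instead that no aggregator is comparing. We argue as in Cuenca Grau et al. (2026). By induction, $h^r$ takes finitely many values, and the nodes with any given value are defined by a formula of $\mathcal F_r$. Indeed, max depends only on which previous values occur in each class, and cap depends only on their truncated multiplicities.

*Part 2.* Let $A_i$ be counting with $i<L$, and let $A_j$ be comparing. Every layer keeps the colors and all bits computed so far.

Layer $i$ computes the bit $\mathrm{bad}$ from the proof of Theorem 5.1. This needs only the number of red neighbors truncated at 2. Layer $i+1$ checks that no neighbor is bad and that all classes other than $(1,\dots,1)$ are empty. Any of the four aggregators can do this, and it decides (B1) and (B2).

Layer $j$, which may be one of these two layers, records whether the red and blue coordinates of the aggregate over class $(1,\dots,1)$ are equal. Given (B1), this decides (B3). So the network captures $\beta_l$, and Theorem 3.1 applies. ∎

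**Proof of Proposition 2.** Let $\gamma$ accept $v$ when every edge into $v$ has simple-path class $(1,0,\dots,0)$, every neighbor of $v$ is red or blue, no red neighbor of $v$ has a red neighbor, and (B3) holds. A first mean layer detects red neighbors, and a second checks all four conditions.

Under the first condition, each $u\in N(v)$ has an edge to some node of $N(v)$. Moreover, a walk $u\to y\to y'$ inside $N(v)$ forces $y'=u$, since there is no simple path of length three from $u$ to $v$. Thus $N(v)$ induces a perfect matching, with edges in both directions. Given the other conditions, (B3) says that no matched pair is blue–blue. Hence $\gamma$ is first-order.

Fix $k,d\ge1$. Call a triangle *mixed* if it is colored gray, red, blue, and *spare* if it is colored gray, blue, blue. Starting from a gray root, attach fresh undirected triangles for $d$ generations. At each node of the current generation, attach them until the following holds.

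- A gray node lies in $k$ mixed triangles.
- A red node lies in one mixed triangle.
- A blue node lies in one mixed and one spare triangle.

Build a second graph in the same way, with one spare triangle added at the root.

All edges of both graphs have simple-path class $(1,0,\dots,0)$. At distance less than $d$ from the root, the neighbor counts truncated at $k$ depend only on color. By Lemma A.1, the roots agree on all formulas of depth at most $d$ with grades at most $k$. Only the first root satisfies $\gamma$. ∎
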